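# The worst-case height of landmark-based divisive clustering in Euclidean space

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Landmark-based active divisive clustering (LADC) splits a dataset by selecting $s$ landmarks, dividing them into two groups, and sending every other point to the group at smaller average distance. Its cost is governed by the height of the resulting tree. Published guarantees assume that the data carry a balanced hierarchy. We ask what happens without this assumption.

**Results:** We study the complete tree on $N$ distinct points of $\mathbb R^d$ under squared Euclidean distance, and first fix $s\ge3$. With uniform landmarks, the height is $O(d^s\log N)$ with high probability, however the landmarks are divided. The exponent $s$ is optimal for every rule that keeps tight groups of landmarks together, including exact RatioCut with linear or Gaussian similarity. The same lower bound holds for the adaptive selection of LADC. For adaptive selection with linear RatioCut, we prove an upper bound $\mathrm{poly}(d)\log N$, and we show that for large even $s$ some restriction on the rule is necessary. When nodes of size $n$ use the default $s=\lceil\log_2 n\rceil$, every rule that keeps tight groups together needs $\Omega(N^2)$ distance evaluations, with high probability, on certain inputs of dimension $O(\log N)$.

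## 1 Introduction

Large collections of sequences are often clustered by cutting them into pieces and processing the pieces in parallel. The SLAD framework of Zheng *et al.* (2019) does the cutting with LADC. This procedure combines the recursive scheme of Krishnamurthy *et al.* (2012), which samples landmarks uniformly, with the adaptive selection of Voevodski *et al.* (2012). Each level of the tree costs at most $sN$ distance evaluations, so the procedure is efficient whenever the tree is shallow.

Existing bounds on the height fall into three groups. Krishnamurthy *et al.* (2012) and Zheng *et al.* (2019) assume a balanced true hierarchy and argue that the algorithm follows it. Haghiri *et al.* (2017) study the two-landmark tree of Uhlmann (1991). They obtain height $O(\tilde c^{\,2}\log N)$ if every possible node has expansion rate at most $\tilde c$. Devroye and King (2011) need only general position, but they cut along hyperplanes through $d$ data points, which is a different split. We know of no published bound for average-distance assignment that holds on all inputs.

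In this paper, we ask how the worst-case height depends on the number of landmarks. The recovery analyses above suggest that adding landmarks makes a split safer. We find that, in the worst case, the opposite is true. For uniform selection and the usual ways of clustering landmarks, the height is $d^s\log N$ up to powers of $\log d$, so each landmark costs a factor of the dimension. Adaptive selection with these rules obeys the same lower bound, and with linear RatioCut its dependence on $d$ is still polynomial for each fixed $s$. At the default setting of LADC, the cost can be quadratic.

The upper bounds rest on a geometric fact. Any set of more than $C_sd$ points in $\mathbb R^d$ contains $s$ landmarks for which *every* division into two groups separates some two of the remaining points. Two tools in the proofs are classical: the trace bound on rank (see Alon, 2009) and the deletion method for hypergraphs (Spencer, 1972).

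## 2 Methods

### 2.1 Distances

The data are $N$ distinct points of $\mathbb R^d$, and $D(x,y)=\|x-y\|^2$. Up to a constant factor, this includes the Hamming distance between aligned sequences, by one-hot encoding. It also includes the $k$-mer distance of SLAD between sequences of equal length, by writing the $k$-mer counts in unary and identifying sequences with equal counts.

Write $D(x,A)$ for the average of $D(x,a)$ over $a\in A$, and $\mu_A$ for the centroid of $A$. Define

$$f_{A,B}(x)=D(x,A)-D(x,B)=\operatorname{avg}_{a\in A}\|a\|^2-\operatorname{avg}_{b\in B}\|b\|^2-2\langle x,\mu_A-\mu_B\rangle. \tag{1}$$

### 2.2 Landmark-based Divisive Clustering

A node $C$ with $n\ge2s$ points is split in three phases.

1. **Selection.** Under *uniform selection*, $s$ landmarks are drawn without replacement. Under *adaptive selection*, the first landmark is uniform. Given the current landmarks $L$, let $\theta(L)$ be the $\lceil n/2\rceil$-th largest of the numbers $\min_{p\in L}\|x-p\|$, $x\in C$. The next landmark is uniform in the *pool* of points for which this minimum is at least $\theta(L)$.
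2. **Clustering.** A *rule* divides the landmarks into nonempty sets $A$ and $B$.
3. **Assignment.** Every other point joins $A$ if $f_{A,B}<0$ and joins $B$ if $f_{A,B}>0$. Ties are broken arbitrarily.

Adaptive selection is the choice $q=n/2$ of Zheng *et al.* (2019), with ties included in the pool. Nodes with fewer than $2s$ points are split in any way, and the recursion ends at single points. Stopping earlier preserves our upper bounds. The lower bounds concern the complete tree.

A sequence of landmarks is *feasible* if it has positive probability, and a set is feasible if some ordering of it is. Under either selection, given the earlier landmarks,

$$\mathbb P\{\text{the next landmark lies in }T\}\le 2|T|/n\qquad\text{for every }T. \tag{2}$$

### 2.3 Clustering Rules

Zheng *et al.* (2019) model spectral clustering by the RatioCut objective (Von Luxburg, 2007). For two parts, RatioCut minimizes the average similarity between $A$ and $B$. We call it *linear* for the similarity $\text{const}-D$, such as the fraction of shared $k$-mers, and *Gaussian* for $e^{-D/\gamma}$ with any $\gamma>0$. We always mean an exact minimizer.

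**Definition 1.** A rule is *cohesive* if there is $\kappa=\kappa(s)\ge1$ with the following property. Suppose the landmarks form two or more groups, and every value of $D$ between groups exceeds $\kappa$ times every value inside a group. Then the rule divides no group.

Single, average and complete linkage are cohesive with $\kappa=1$.

## 3 Theoretical Analysis

We treat the three phases separately, then construct hard inputs, and collect the results in Section 3.5. Implicit constants depend only on $s$, except in Theorem 4, where they are independent of $N$ and $s$.

### 3.1 Landmark Clustering Phase

Linear RatioCut maximizes $\rho$, the average of $D$ between $A$ and $B$. Let $\Delta$ be the Euclidean diameter of the landmarks.

**Lemma 1.** *For linear RatioCut:*

(a) *$\rho$ is at least the average of $D$ over all pairs of distinct landmarks, and $\rho\ge\Delta^2/s$.*

(b) *$\sum_{u\ne v\in B}D(u,v)\le|B|(|B|-1)\rho$, and likewise for $A$.*

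*Moreover, linear and Gaussian RatioCut are cohesive with $\kappa=4s^5$.*

*Proof.* Part (a) follows by comparing with the divisions that isolate one landmark. For a set $S$ of landmarks, put $g(S)=\sum_{u\in S,v\notin S}(\rho-D(u,v))$. Then $g\ge0$ and $g(A)=g(B)=0$. Part (b) follows from

$$\sum_{u\ne v\in B}(\rho-D(u,v))=\sum_{u\in B}g(\{u\})-g(B)\ge0.$$

For $u\in A$ and $v\in B$, expanding $g$ gives

$$0\le g(A\setminus\{u\})+g(A\cup\{v\})\le\sum_{z\ne u,v}|D(u,z)-D(v,z)|-2(\rho-D(u,v)).$$

Each summand is at most $2\Delta\|u-v\|$, so $\rho\le s\Delta\|u-v\|$. By (a), $D(u,v)\ge\Delta^2/s^4$. This proves cohesion in the linear case.

Gaussian RatioCut is linear RatioCut for $\psi=1-e^{-D/\gamma}$, which is again a squared Euclidean distance (Schoenberg, 1938). Suppose it separates $u$ and $v$ in one group, and put $y=D(u,v)/\gamma$. Then

$$y\ge\psi(u,v)\ge(1-e^{-\kappa y})/s^4\ge\min(\kappa y,1)/(2s^4),$$

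so $y\ge1/(2s^4)$. The chosen division has average similarity at least $e^{-y}/s^2$, whereas a division along groups has less than $e^{-\kappa y}$. Hence $(\kappa-1)y<2\ln s$, a contradiction. □

### 3.2 Averaging Assignment Phase

**Definition 2.** A finite set $Y$ is *unanimous* if every $s$-subset $L$ has a division $(A,B)$ with $f_{A,B}\ge0$ on $Y\setminus L$.

**Lemma 2.** *A unanimous subset of $\mathbb R^d$ has $O(d)$ points.*

*Proof.* We may assume $|Y|>s$.

*Step 1: choosing an origin.* Take an $s$-subset $Q=Q_0\cup\{o\}$ of smallest diameter, and scale this diameter to 1. For $b\in Y\setminus Q$, take the division of $Q_0\cup\{b\}$ given by Definition 2. Name its parts $A_b,B_b$ so that $b\in B_b$, and put $f_b=f_{A_b,B_b}$. Since $f_b(o)\le1-D(o,b)/s$, we have $f_b\le0$ on $Y\setminus(Q_0\cup\{b\})$ whenever $D(o,b)>s$.

Choose $Y_1\subseteq Y\setminus Q$, of size at least $(|Y|-s)/2^s$, on which $A_b$ is a fixed set $A$. Put $B_0=Q_0\setminus A$ and $k=|B_0|+1$. Move the origin to the point $k\mu_A-\sum_{p\in B_0}p$, which is within $s+1$ of every point of $Q$. By (1),

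$$kf_b(y)=k\operatorname{avg}_{a\in A}\|a\|^2-\|b\|^2-\sum_{p\in B_0}\|p\|^2+2\langle y,b\rangle.$$

With $R=8s^2$, it follows that

$$\langle y,b\rangle\le\tfrac34\|b\|^2\qquad\text{for distinct }y,b\in Y_1\text{ with }\|b\|>R. \tag{3}$$

*Step 2: shells.* Let $R_t=2^tR$. Partition $Y_1$ into the shells $S_0=\{\|y\|\le R\}$ and $S_t=\{R_{t-1}<\|y\|\le R_t\}$. Inequality (3) gives $\|y-b\|\ge\|b\|/4$. Together with the choice of $Q$, this shows that

$$\text{every subset of }S_t\text{ of diameter less than }2^t\text{ has fewer than }s\text{ points.} \tag{4}$$

Pick one point from each of some shells with $t\ge1$, divide it by $R_t$, and let $G$ be the Gram matrix of these vectors. By (3), $G$ is entrywise at most $E=(2^{-|t-u|})_{t,u}$, and $\|E\|\le3$. The symmetric matrix $E-G$ has nonnegative entries, so its norm is its largest eigenvalue. This is at most 3, because $G$ is positive semidefinite. Hence $\|G\|\le6$. The diagonal entries of $G$ are at least $1/4$ and its rank is at most $d$, so at most $24d+1$ shells are nonempty.

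For $p\in S_t$ and $x\in S_u$ with $u\ge t$, put

$$\varphi(x,p)=\frac{\|p\|^2-2\langle x,p\rangle}{R_tR_u},\qquad \omega_t(x)=\max_{p\in S_t}|\varphi(x,p)|\le3,$$

with $\omega_t=0$ for empty shells. Apply the bound on $G$ to $x$ and the maximizing points of the shells $0<t<u$. The row of $x$ has length at most 6, and $\|p\|^2/(R_tR_u)\le2^{t-u}$. Therefore

$$\sum_{t\le u}\omega_t(x)^2=O(1). \tag{5}$$

*Step 3: choosing landmarks.* For a given $t$, sums over $x$ run over the shells $u\ge t$. Give $p\in S_t$ the score $\sum_x\omega_t(x)\varphi(x,p)$. Its absolute value is at most $\Omega_t=\sum_x\omega_t(x)^2$, and $\sum_t\Omega_t=O(|Y_1|)$ by (5). Sort each shell by score and cut it into consecutive runs of length $\ell=s(2^s+1)$, discarding the remainder. The number of runs is $J\ge|Y_1|/\ell-24d-1$.

In each run, fix $s-1$ points and add a last point $p$ as follows. For each of the fewer than $2^s$ divisions with $p\in B$, we have $|B|(\mu_B-\mu_A)=p-e$, where $e$ does not depend on $p$. By (4), fewer than $s$ choices have $\|p-e\|<2^{t-1}$. Some $p$ avoids all these exclusions.

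Let $L$ be the resulting $s$-set, and let $(A,B)$ be its division from Definition 2. The vector $v_L=(\mu_A-\mu_B)/R_t$ has length at least $1/(2sR)$.

*Step 4: the rank bound.* For $x\in S_u$ with $u\ge t$, put

$$g_L(x)=\frac{f_{A,B}(x)}{R_tR_u}=\operatorname{avg}_{a\in A}\varphi(x,a)-\operatorname{avg}_{b\in B}\varphi(x,b).$$

Then $|g_L|\le2\omega_t$, and $g_L\ge0$ outside $L$. Hence

$$\sum_xg_L(x)^2\le2\sum_x\omega_t(x)g_L(x)+O(1).$$

The sum on the right is the average score of $A$ minus that of $B$, so it is at most the range of scores in the run. Within $S_t$, these ranges add up to at most $2\Omega_t$. Thus $\sum_L\sum_xg_L(x)^2=O(|Y_1|)$.

Let $L'$, with division $(A',B')$, lie in the same shell as $L$ or a higher one. By (1), $\operatorname{avg}_{A'}g_L-\operatorname{avg}_{B'}g_L=-2\langle v_L,v_{L'}\rangle$. Hence $\langle v_L,v_{L'}\rangle^2\le\sum_{x\in L'}g_L(x)^2$. The sets $L'$ are disjoint, and the Gram matrix of the $v_L$ has rank at most $d$. So

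$$\Big(\sum_L\|v_L\|^2\Big)^2\le d\sum_{L,L'}\langle v_L,v_{L'}\rangle^2=O(d|Y_1|).$$

This gives $J=O(\sqrt{d|Y_1|})$, and therefore $|Y_1|=O(d)$. □

Adaptive selection may forbid the landmarks found in Lemma 2, so we need a second way to certify a split. Put

$$\eta=\frac1{20s^2d},\qquad \xi=\frac{\eta}{7s^2},\qquad \chi=(\lceil1/\xi\rceil+2)^{s-1}=O(d^{s-1}).$$

**Definition 3.** A *$\sigma$-twin* of a landmark $p\in L$ is a point $x\notin L$ such that $\|x-p\|\le\sigma$ and $\big|\|x-p'\|-\|p-p'\|\big|\le\xi\sigma$ for all $p'\in L\setminus\{p\}$.

A $\sigma$-twin is also a twin for every larger $\sigma$.

**Lemma 3.** (a) *Suppose $W$ has no $M$ points that are pairwise more than $\sigma$ apart. Given $s-1$ landmarks, at most $M\chi$ choices of the last landmark in $W$ have no $\sigma$-twin in $W$.*

(b) *Let $(A,B)$ be a linear RatioCut division. If every landmark has a $\sigma$-twin and $\sigma^2\le(1-\eta)\rho$, then $f_{A,B}$ takes both signs on these twins.*

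*Proof.* (a) Colour $p$ by the residues of $\lfloor\|p-p'\|/(\xi\sigma)\rfloor$ modulo $\lceil1/\xi\rceil+2$, where $p'$ runs over the given landmarks. Two points of one colour at distance at most $\sigma$ have equal floors, so they are twins of each other. Each of the $\chi$ colours therefore has fewer than $M$ points without a twin.

(b) Replacing $p$ by its twin changes each $D(p,p')$, $p'\ne p$, by at most $\xi\sigma(2\Delta+\xi\sigma)\le3\xi s\rho$. By Lemma 1(b), the average of $f_{A,B}$ over the twins of $B$ is at least

$$\frac{\rho-\sigma^2}{|B|}-6\xi s\rho>0.$$

By symmetry, its average over the twins of $A$ is negative. □

### 3.3 Landmark Selection Phase

Fix a node $C$ of size $n$ and a class of allowed divisions. For a landmark set $L$, let $Z(L)$ be a smallest set of the form $\{x\in C\setminus L:f_{A,B}(x)<0\}$, over both orderings of all allowed divisions. Each child has at least $|Z(L)|$ points. Put $\delta=\mathbb E|Z(L)|/(n-s)$. For $n\ge2s$, the smaller child has expected size at least $\delta n/2$.

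Call $(L,x)$ a *conflict* if $L$ is a feasible set and $x\in Z(L)$. Every feasible sequence has probability at least $1/(n(n-1)\cdots(n-s+1))$. Thus a uniformly random $m$-subset $Y$ of $C$ satisfies

$$\mathbb E[\text{number of conflicts in }Y]\le\delta m^{s+1}. \tag{6}$$

In the next two proofs we may assume $n\ge m\ge2s$, because otherwise the smaller child has at least $1>n/m$ points.

**Lemma 4.** *Under uniform selection and any rule, the smaller child has expected size $\Omega(nd^{-s})$.*

*Proof.* Allow all divisions, and take $m=O(d)$ larger than twice the bound in Lemma 2. If $\delta<1/(2m^s)$, some $Y$ has fewer than $m/2$ conflicts. Deleting one point from each conflict leaves a unanimous set of more than $m/2$ points, which is impossible. □

**Lemma 5.** *Under adaptive selection and linear RatioCut, the smaller child has expected size $\Omega(nd^{-4s^4})$, for $s\ge3$.*

*Proof.* Allow only linear RatioCut divisions. Take $M=c_1d^{2s^2}$ and $m=c_2M^{s+1}\chi$, where $c_1,c_2$ are large integers depending on $s$. Then $m^{s+1}=O(d^{4s^4})$. Suppose for contradiction that $\delta<1/(2m^{s+1})$.

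*Step 1: a sample.* By Hoeffding's (1963) inequality for sampling without replacement, a given pool contains fewer than $m/4$ points of $Y$ with probability $e^{-\Omega(m)}$. This remains true after conditioning on its landmarks lying in $Y$. By (6) and a union bound, there is an $m$-set $Y$ with two properties. It has no conflict, and the pool of each sequence of fewer than $s$ points of $Y$ contains at least $m/4$ points of $Y$. By Lemma 3(b),

$$\text{no feasible }L\subseteq Y\text{ has }\sigma\text{-twins in }Y\text{ for all its points, with }\sigma^2\le(1-\eta)\rho. \tag{7}$$

*Step 2: fixing all landmarks but the first.* Let $U_0$ be an $M$-subset of $Y$ whose smallest pairwise distance $r$ is as large as possible. Draw $h$ uniformly from $U_0$. Then draw $p_2,\dots,p_s$ in turn, uniformly from the current pool intersected with $Y\setminus U_0$. Each draw has at least $m/5$ options.

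Call $(p_2,\dots,p_s)$ *good* if the following holds for every $i$ and every $(s-i+1)$-subset $H$ of $U_0$: each of $p_2,\dots,p_i$ has an $r$-twin in $Y$, relative to $H\cup\{p_2,\dots,p_i\}$. By Lemma 3(a), the probability of not being good is at most $s^25^sM^{s+1}\chi/m\le1/2$.

Each outcome has probability at most $M^{-1}(5/m)^{s-1}$. Hence, for some good sequence, $(h,p_2,\dots,p_s)$ is feasible for $\Omega(M)$ points $h\in U_0$. Fix this sequence.

Write $\theta_i(h)=\theta(\{h,p_2,\dots,p_i\})$ for $i<s$, and put $\theta_s=0$. These functions are 1-Lipschitz in $h$ and nonincreasing in $i$. Among the points just found, keep a set $U$ of size $\Omega(M)$ on which the first index $j$ with $\theta_j(h)\le r$ is constant.

*Step 3: spread sets.* Call $V\subseteq U$ *$i$-spread* if $\|h-h'\|\ge\min(\theta_i(h),\theta_i(h'))$ for all distinct $h,h'\in V$.

If $H$ is $i$-spread and has $s-i+1$ points, then $H\cup\{p_2,\dots,p_i\}$ is feasible. Indeed, start with the $h_1\in H$ of smallest $\theta_i$, and continue with $p_2,\dots,p_i$. Every other $h\in H$ satisfies $\|h-p_l\|\ge\theta_{l-1}(h)\ge\theta_i(h_1)$ for $l\le i$. It is also at least $\theta_i(h_1)$ from the rest of $H$. Later thresholds can only be smaller.

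Let $a_i$ be the largest size of an $i$-spread set. Then $a_j=|U|$. A 1-spread set is unanimous, so $a_1=O(d)$ by Lemma 2. Put $k=\lceil1/\eta\rceil+1$ and $\Gamma=10ks^2(d+2)^2\chi^2=O(d^{2s+1})$. We will prove

$$a_i\le\Gamma a_{i-1}\qquad(2\le i\le j). \tag{8}$$

This gives $M=O(d\,\Gamma^{s-1})=O(d^{2s^2-s})$, a contradiction when $c_1$ is large.

*Step 4: proof of (8).* Suppose (8) fails, and take a largest $i$-spread set. Place $h$ in bin $\lfloor\log_{1+\eta}\theta_{i-1}(h)\rfloor$, and keep the most populous residue class of bins modulo $k$. Between different retained bins, $\theta_{i-1}$ differs by a factor of at least 2. By the Lipschitz property, a union of $(i-1)$-spread subsets of these bins is $(i-1)$-spread.

Some bin $V$ therefore has $|V|>\alpha\Gamma/k$, where $\alpha\ge1$ is the largest size of an $(i-1)$-spread subset of $V$. Choose $\tau$ so that $\tau\le\theta_{i-1}\le(1+\eta)\tau$ on $V$. Then $r<(1+\eta)\tau$. The points $p_2,\dots,p_i$ are at least $\tau$ from one another and from $V$. Put $M'=5s(d+2)^2\alpha\chi$, so that $|V|>2sM'\chi$.

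*Case 1: no $M'$ points of $V$ are pairwise more than $(1-\eta)\tau$ apart.* Then $r\le(1-\eta)\tau$. By Lemma 3(a), a random $(s-i+1)$-subset $H$ of $V$ has, with positive probability, a $(1-\eta)\tau$-twin for each member, relative to $L=H\cup\{p_2,\dots,p_i\}$. The set $L$ is feasible, and the $p_l$ have twins because the sequence is good. The division separating $H$ from the $p_l$ shows that $\rho\ge\tau^2$. This contradicts (7).

*Case 2: some $V'\subseteq V$ of size $M'$ has all pairwise distances greater than $(1-\eta)\tau$.* Among any $d+2$ points, the largest value of $D$ is at least $1+1/(4d)$ times the smallest. Otherwise, after scaling, the Gram matrix of their differences from one point would be entrywise within less than $1/(4d)$ of $(I+\mathbf1\mathbf1^{\top})/2$. It would then have rank $d+1$.

Let $H$ be a random subset of $V'$ of size $\max(2,s-i+1)$. With probability at least $(d+2)^{-2}$, it contains a pair with

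$$D\ge\Big(1+\frac1{4d}\Big)(1-\eta)^2\tau^2\ge(1+\eta)^2\tau^2. \tag{9}$$

Complete $H$ to an $s$-set $L$ by adding $p_2,p_3,\dots$ in order. If $i<s$, then $L$ is feasible by Step 3. If $i=s$, then (9) makes $H$ an $(s-1)$-spread pair, and $L$ is again feasible.

No $\alpha+1$ points of $V'$ are pairwise more than $(1+\eta)\tau$ apart. By Lemma 3(a), the probability that some member of $H$ lacks a $(1+\eta)\tau$-twin is at most $s(\alpha+1)\chi/(M'-s)<(d+2)^{-2}$. So we can choose $H$ to satisfy (9), with twins for all points of $L$.

Every pair in $L$ has $D\ge(1-\eta)^2\tau^2$. Lemma 1(a) and (9) now give $\rho\ge(1+10\eta)(1-\eta)^2\tau^2$. Hence $(1+\eta)^2\tau^2\le(1-\eta)\rho$, which again contradicts (7). □

Unlike Lemma 4, Lemma 5 cannot be extended to arbitrary rules.

**Lemma 6.** *For every sufficiently large even $s$, there is a rule for which adaptive selection always gives height at least $N/s$ on $\{1/N,2/N,\dots,1\}$, for all $N\ge8s$.*

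*Proof.* Consider a node with $n\ge N/2$. At most $s(N/(8s)+1)\le n/2$ points lie within $1/(16s)$ of the current landmarks. The landmarks are therefore at least $1/(16s)$ apart.

Let $B$ be a window of $s/2$ consecutive landmarks, and let $A$ be the others. As the window slides from left to right, $\mu_A-\mu_B$ changes sign in steps of at most $4/s$. The rule picks a window with $|\mu_A-\mu_B|\le2/s$. If $u$ and $v$ are its endpoints, then

$$f_{A,B}(x)=\operatorname{avg}_{p\in A}(p-u)(p-v)+\operatorname{avg}_{p\in B}(p-u)(v-p)+(\mu_A-\mu_B)(u+v-2x).$$

The first term is nonnegative. By the spacing of the landmarks, the second exceeds a positive absolute constant. The third is at least $-4/s$. For large $s$, all non-landmarks join $B$, so each split removes only $s/2$ points. □

### 3.4 Hard Instances

Fix $0<\epsilon\le1/8$, integers $K,z\ge2$, and an integer $\Lambda>2\kappa$. There exist $z$ words of length $w=\lceil12\ln z/\epsilon\rceil$, over an alphabet of size $\lceil2/\epsilon\rceil$, any two of which agree in at most $\epsilon w$ positions. Indeed, two random words fail this with probability at most $e^{-\epsilon w/6}$.

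Encode the words one-hot. For $t=1,\dots,K$, form the *block* $P_t$ by repeating each coordinate $\Lambda^t$ times, using separate coordinates for separate blocks. Points of $P_t$ have squared norm $w\Lambda^t$ and pairwise inner products in $[0,\epsilon w\Lambda^t]$. The union $P$ consists of $Kz$ binary strings and spans a space of dimension $O(K\epsilon^{-2}\log z)$.

Given landmarks in $P$, let $P_t$ be the highest block containing one. Call the landmarks outside $P_t$ *low*.

**Lemma 7.** *Suppose that a fraction $\beta\ge4\epsilon$ of the landmarks is low. A cohesive rule puts all low landmarks in one part $A$. For every division with this property, $f_{A,B}<0$ on all non-landmarks of $P$.*

*Proof.* Between low landmarks, $D\le2w\Lambda^{t-1}$. For all other pairs of landmarks, $D\ge w\Lambda^t$. So cohesion applies, and $B\subseteq P_t$. By (1), every non-landmark $x$ has

$$f_{A,B}(x)\le w\Lambda^t\big(-\beta(1-1/\Lambda)+2\epsilon\big)<0.\qquad\square$$

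**Lemma 8.** *Fix $s$ and a cohesive rule, and let $K$ be large in terms of $s$. For every $k\ge1$, there is a set of $K^{sk}$ points in dimension $O(K\log K)$ in which every point has expected depth $\Omega(kK^s)$, under either selection.*

*Proof.* Take $\epsilon=1/(4s)$ and $z=K^{s-1}$, so that $M=|P|=K^s$. Lemma 7 applies whenever the landmarks are not all in one block.

*Step 1: perturbation.* Multiply the points of $P$ by generic factors close to 1. If all landmarks lie in one block, then $f_{A,B}$ is now a nonzero constant outside that block, for every division.

Next, perturb $P$ generically within its span, preserving these signs and the strict inequalities in Lemma 7 and its proof. We can arrange that $f_{A,B}$ is nonzero and injective on $P$, for all nonempty multisets $A,B$ from $P$ with disjoint supports and total size $s$. Each of these finitely many conditions excludes only the zeros of a nonzero polynomial.

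*Step 2: nesting.* For a sufficiently small $\lambda>0$, let $X$ consist of the points $\sum_{i=1}^k\lambda^{i-1}u_i$ with digits $u_i\in P$. Given landmarks in $X$, let $\pi$ be their longest common prefix, of length $j$. Cohesion keeps landmarks with the same next digit together. So the division $(A,B)$ induces multisets $A',B'$ of next digits with disjoint supports.

If $x$ has prefix $\pi$ and next digit $u$, then (1) gives

$$f_{A,B}(x)=\lambda^{2j}\big(f_{A',B'}(u)+O(\lambda)\big).$$

If $x$ first differs from $\pi$ at a position $i\le j$, where it has digit $u$, then

$$f_{A,B}(x)=\lambda^{j+i-1}\big(f_{A',B'}(u)-f_{A',B'}(\pi_i)+O(\lambda)\big).$$

The error terms here may depend on $P$. By Step 1, the leading terms determine the signs.

*Step 3: separating a pair.* Let $x\ne y$ have a longest common prefix of length $k-\ell$. Let $W$ be the set of $M^\ell$ points with this prefix. Their next digits divide $W$ into $M$ *copies*, which are grouped into $K$ blocks. We claim that a split separates $x$ from $y$ only if one of the following occurs:

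1. a landmark lies in the copy of $x$ or of $y$;
2. two landmarks lie in one copy;
3. all landmarks lie in the block of $x$, or all lie in the block of $y$.

Suppose the first two events fail and the pair is separated. By Step 2, all landmarks lie in $W$. Their next digits are then distinct, and differ from those of $x$ and $y$. Lemma 7 forces the landmarks into one block, and by Step 1 this block contains $x$ or $y$. This proves the claim.

At a node of size $n\ge M^\ell/2$, put $\nu=M^\ell/n\le2$. By (2), the three events have total probability at most

$$4s\nu/M+s^2\nu/M+2(2\nu/K)^s=O(\nu K^{-s}).$$

*Step 4: summation.* Fix $x$, and let $n_0>n_1>\dots>n_T=1$ be the sizes of the nodes containing it. At least $3M^\ell/4$ points $y$ have a longest common prefix of length $k-\ell$ with $x$. By the time the node size first falls below $M^\ell/2$, at least a third of them have been separated from $x$. Therefore

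$$\frac13\le O(K^{-s})\;\mathbb E\sum_{t<T:\ n_t\ge M^\ell/2}\frac{M^\ell}{n_t}.$$

Sum over $\ell=1,\dots,k$. Each $t$ contributes a geometric series of total less than 3. Hence $k=O(K^{-s}\,\mathbb ET)$. □

### 3.5 Main Theoretical Results

**Theorem 1.** *Fix $s\ge3$. Under uniform selection and any rule, the tree on any $N$ distinct points of $\mathbb R^d$ has height $O(d^s\log N)$ with probability at least $1-1/N$.*

**Theorem 2.** *Fix $s\ge3$. Under adaptive selection and linear RatioCut, the tree on any $N$ distinct points of $\mathbb R^d$ has height $O(d^{4s^4}\log N)$ with probability at least $1-1/N$. For large even $s$, some other rule gives height at least $N/s$ on $N\ge8s$ equally spaced points of a line.*

*Proof of Theorems 1 and 2.* Suppose that, at every node, the smaller child has expected size at least $\zeta n$. The child sizes satisfy $n_1^2+n_2^2\le n^2-n\min(n_1,n_2)$. Thus the sum of the squared sizes of the non-leaf nodes at depth $t$ has expectation at most $(1-\zeta)^tN^2$. By Markov's inequality, the height exceeds $\lceil3\ln N/\zeta\rceil$ with probability at most $1/N$. Now apply Lemmas 4 and 5. The last assertion is Lemma 6. □

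**Theorem 3.** *Fix $s\ge3$ and a cohesive rule. For every sufficiently large $d$ and infinitely many $N$, there are $N$ points in $\mathbb R^d$ such that, under either selection, every point has expected depth*

$$\Omega\!\left(\frac{d^s\log N}{(\log d)^{s+1}}\right).$$

*Proof.* Apply Lemma 8 with $K=\lfloor cd/\ln d\rfloor$ for a small $c=c(s)>0$. Then $k=\ln N/(s\ln K)$. □

**Theorem 4.** *Let nodes of size $n$ use $s=\lceil\log_2n\rceil$ landmarks, with either selection and a cohesive rule. For every sufficiently large multiple $N$ of 256, there are $N$ binary strings spanning a space of dimension $O(\log N)$ with the following property. With probability at least $1-1024/N$, the tree under Hamming distance has height at least $N/(2\lceil\log_2N\rceil)$, and at least $N^2/8$ distances are evaluated. If $\kappa(s)$ grows polynomially, the strings have length $(\log N)^{O(1)}$.*

*Proof.* Use $P$ with $K=256$, $z=N/256$, $\epsilon=1/8$, and $\Lambda$ the least integer exceeding $2\max_{s\le\lceil\log_2N\rceil}\kappa(s)$. The strings have length $O(\Lambda^{256}\log N)$.

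At a node with $n\ge N/2$, each landmark falls in a given block with conditional probability at most $1/64$, by (2). More than half of the landmarks fall in that block with probability at most $2^s64^{-s/2}\le4/N^2$. A union bound over 256 blocks and at most $N$ splits gives failure probability at most $1024/N$.

Outside this event, Lemma 7 shows that every such split removes only the landmarks in $B$. More than $N/2$ points are removed in this way, fewer than $\lceil\log_2N\rceil$ at a time. Each has been compared with at least $N/4$ non-landmarks of its node. □

## 4 Conclusion

For a fixed number of landmarks, dimension alone controls the cost of landmark-based divisive clustering in two settings: uniform selection with any rule, and adaptive selection with linear RatioCut. For cohesive rules, the worst case grows with every added landmark, and the default logarithmic number of landmarks can lead to quadratic cost. Theorem 4 concerns inputs outside the planted-hierarchy setting of Zheng *et al.* (2019), and shows that their linearithmic bound needs some assumption on the data.

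These are worst-case statements with large constants. They do not address clustering accuracy, typical sequence data, or the approximate spectral solver in the SLAD software. For uniform selection and cohesive rules, the bounds match up to a power of $\log d$. For adaptive selection with linear RatioCut, we have only placed the exponent of $d$ between $s$ and $4s^4$. Whether it equals $s$ remains open.
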